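# Geometric Policy Iteration Is Exponential Under Every Fair Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric policy iteration (GPI) solves a discounted Markov decision process (MDP) by visiting one state at a time and moving to the best endpoint of a line segment in the value function polytope. The order of the visits is free, and one may hope that a good order makes GPI polynomial for every discount factor. We prove that no fair order does. Call a run $c$-fair if no state switches $c$ times while another improvable state is kept waiting. We construct one MDP with $n$ states, $k$ actions and polynomial bit size on which every $c$-fair run needs at least $\lfloor k/(1000c^2)\rfloor^{\lfloor n/6\rfloor}$ steps. The order may be randomized, adaptive, or chosen with full knowledge of the optimal policy. The run may also mix GPI steps with simultaneous steps of classical policy iteration. In particular, with a constant number of actions, GPI needs $2^{\Omega(n)}$ sweeps however the states are ordered within each sweep. For fixed $c$ and large $k$, the bound matches the number $k^n$ of policies up to the constant in the exponent.

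## 1 Introduction

A policy iteration method for a Markov decision process (MDP) makes two decisions in every step: which states to update, and which action to give each of them. The second decision is usually greedy. Howard's policy iteration (PI) [11] takes the action of largest advantage. The **geometric policy iteration** (GPI) of Wu and De Loera [17] takes the action of largest true value. It thereby reaches an endpoint of one of the line segments that Dadashi et al. [3] found in the value function polytope.

The first decision leaves much more room. GPI re-evaluates the policy after each switch, so it can visit the states cyclically, reshuffle them between sweeps, or take them as they arrive. The bound in [17] is polynomial in the horizon $1/(1-\gamma)$, which can be exponential in the input size. The experiments there show much faster convergence, and an advantage over PI that grows with the number of actions. It is natural to ask whether the endpoint rule, combined with a good order for each sweep, gives a polynomial algorithm.

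The classical lower bounds do not answer this question. They fix a switching rule and build an instance against it. Here the order is chosen after the instance, and it may be the best of all possible orders.

Our main result is a single instance that defeats all fair orders at once. On it, every $c$-fair greedy run takes at least

$$\left\lfloor \frac{k}{1000c^2}\right\rfloor^{\lfloor n/6\rfloor}$$

steps (Theorem 1). Every method that works in sweeps is $3$-fair. Hence GPI needs exponentially many sweeps under every choice of orders, already for constant $k$. This includes random reshuffling, for every outcome of the shuffles. To our knowledge, earlier lower bounds for randomized rules are only subexponential in the number of state-action pairs. For asynchronous GPI with independent uniformly random states, we obtain $k^{\Omega(n)}$ updates with high probability once $k\ge n^3$.

The construction turns the endpoint rule against itself. We build a pair of states in which each greedy update can overtake the other state by only one notch. Such a pair is a clock that no order can speed up. We use one pair for each digit of a counter. While the clock of one digit runs, it emits an alternating signal that makes it profitable for every higher digit to rewind its own clock. Fairness forces the higher digits to take this profit. They therefore advance only after the lower digits have finished counting.

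### 1.1 Related Work

For a fixed discount factor, policy iteration is strongly polynomial [18, 16]. When the discount factor is part of the input, exponential lower bounds are known for several individual rules. Melekopoglou and Condon [15] treated single-switch rules. Fearnley [7], building on Friedmann [8], treated Howard's rule, and Hollanders et al. [10] transferred his result to discounted MDPs. Zhong and Ye [19] recently showed that Howard's rule is not polynomial even on deterministic MDPs. Ashutosh et al. [1] obtained $\Omega(k^{n/2})$ steps for a rule designed to be slow.

The closest work concerns rules that try to be fair, and classes of rules. Cunningham's round-robin rule [2] and Zadeh's least-entered rule [4] are exponential, for an order or a tie-breaking rule supplied with the instance. Friedmann, Hansen and Zwick [9] proved subexponential lower bounds for Random-Edge and Random-Facet. Disser and Mosis [6] gave one instance for all combinations of three classical rules, and Disser et al. [5] gave a subexponential bound for memoryless rules that only use certain rankings of the improving switches. We put no restriction on the information or memory of a rule, and require only fairness and greedy actions.

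The idea of delaying a large improvement by a stream of small ones comes from Friedmann's deceleration lane [8], which is also used in [7]. What we add is a mechanism that works for every fair interleaving of the updates.

## 2 Preliminaries

We write an MDP as $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma\rangle$, with $n=|\mathcal S|$, $k=|\mathcal A|$ and $\gamma<1$. All policies are deterministic. A policy $\pi$ has values $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. An action is **greedy** at $s$ for $\pi$ if it maximizes

$$Q^\pi(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathcal P(s'\mid s,a)V^\pi(s').$$

A policy is optimal if and only if all of its actions are greedy for it. For any two policies,

$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\big(r^{\pi'}+\gamma P^{\pi'}V^\pi-V^\pi\big).\tag{1}$$

GPI gives a state $s$ the action that maximizes the value of $s$ after the switch. This action is greedy for the *new* policy. Otherwise, by (1), a further switch at $s$ would give a larger value.

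### 2.1 Greedy Runs and Fairness

**Definition 2.1 (Greedy Run).** A greedy run is a sequence of policies $\pi_0,\pi_1,\dots$ in which each step $t$ is one of the following.

- A *PI step*: an arbitrary set of states receive actions that are greedy for $\pi_{t-1}$.
- A *GPI step*: one state receives an action that is greedy for $\pi_t$.

The other states keep their actions, and ties are broken arbitrarily. The **reference policy** of the step is $\pi_{t-1}$ in the first case and $\pi_t$ in the second.

A state **switches** when its action changes. It is **served** in step $t$ if $\pi_t(s)$ is greedy for $\pi_{t-1}$ or for $\pi_t$. Thus a state is served when it is updated, and also when it has nothing to gain.

**Definition 2.2 (Fairness).** A greedy run is **$c$-fair** if every interval of steps in which some state switches $c$ times serves all states.

Howard's PI is $1$-fair. A run made of sweeps, each of which updates every state once, is $3$-fair whatever the orders are, because three switches of one state enclose a whole sweep.

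We only need to consider runs that reach an optimal policy. We stop such a run at its first optimal policy and repeat that policy forever, which preserves fairness. The **round** starting at time $t$ is the shortest interval of steps $t+1,\dots,t'$ that serves all states. The following facts are immediate.

- **(F1)** In a round of a $c$-fair run, no state switches more than $c$ times.
- **(F2)** If the greedy actions of $s$ lie in a set $X$ at all times $t,\dots,t'$ of a round, then $\pi_{t'}(s)\in X$.
- **(F3)** When $s$ switches in step $t$, the reference policy agrees with $\pi_{t-1}$ on all other states. So $s$ cannot leave $X$ while the actions of the other states force its greedy actions to lie in $X$.

## 3 The Structure of the Hard Instance

### 3.1 Units with Signed Payoffs

It is convenient to design the instance with coefficients of both signs. We group the states into $N$ **units**. A unit consists of one state, or of two states with the same actions. Each unit $u$ has a real **output** $Y(u)$. Each action $a$ of $u$ has a **mass** $\mu_a\in(0,1]$ and an affine **payoff**

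$$q_a(Y)=\kappa_a+\sum_{u'}\beta_{a,u'}Y(u').$$

The **score** of $a$ is $\mu_a\,(q_a(Y)-Y(u))$.

**Lemma 1.** *Suppose there are weights $w(u)>0$ and a number $C$ such that every action $a$ of every unit $u$ satisfies*

$$\sum_{u'}|\beta_{a,u'}|\,w(u')\le \frac{w(u)}{4N},\qquad |\kappa_a|\le C\,w(u).$$

*Then there is an MDP on these states and one absorbing state, with $\gamma=1-\min_a\mu_a/4$, in which every policy determines outputs $Y$ with the following properties.*

1. *$Y(u)$ is the mass-weighted average of the payoffs of the actions played in $u$. Equivalently, their scores sum to zero.*
2. *The greedy actions at a state of $u$ are the actions of largest score.*
3. *$|Y(u)|\le 2C\,w(u)$.*

*Proof.* For a vector $V$, let $\bar V(u)$ be its mean over the states of $u$. Put $B=\frac1{2N}\sum_u\bar V(u)$ and $Y(u)=w(u)(\bar V(u)-B)$. For an action $a$ of $u$, define

$$F_a(V)=(1-\mu_a)\bar V(u)+\mu_a\Big(B+\frac{q_a(Y)}{w(u)}\Big)=\bar V(u)+\frac{\mu_a(q_a(Y)-Y(u))}{w(u)}.$$

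Let $x_{u'}=\beta_{a,u'}w(u')/w(u)$ and $x=\sum_{u'}x_{u'}$. The coefficient of $\bar V(u')$ in $B+q_a(Y)/w(u)$ is $x_{u'}+(1-x)/(2N)$. These coefficients are positive, and their sum is $(1+x)/2\le 3/4$.

Hence $F_a$ has nonnegative coefficients whose sum is at most $1-\mu_a/4\le\gamma$. Divide them by $\gamma$ to obtain transition probabilities, and send the remaining probability to an absorbing state of reward zero. Take the constant term of $F_a$ as the reward. Then $Q^\pi(s,a)=F_a(V^\pi)$.

The second expression for $F_a$ gives property 2. Averaging the Bellman equations over the states of $u$ gives property 1. By property 1, $y=\max_u|Y(u)|/w(u)$ satisfies $y\le C+y/4$, which gives property 3. ∎

### 3.2 Decoders

A **decoder** reads the output $z$ of another unit. It is specified by thresholds $\theta_1<\dots<\theta_M$, labels $f(0),\dots,f(M)\in\{-1,0,1\}$, and a number $\delta>0$. Let $\ell_m(z)=\sum_{j\le m}(z-\theta_j)$.

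The decoder consists of two one-state units, called **selectors**, with actions $0,\dots,M$ of mass $1$. Action $m$ pays $\ell_m(z)+\delta f(m)$ at the first selector and $\ell_m(z)$ at the second. The **signal** of the decoder is the first output minus the second, divided by $\delta$. The decoder is **set to $m$** if both selectors play $m$.

At either selector, the payoff of $m$ minus the payoff of $m-1$ is within $2\delta$ of $z-\theta_m$. This gives the first of two properties. The second follows from the definition.

- **(D1)** If $z\ge\theta_m+4\delta$, all greedy actions are at least $m$. If $z\le\theta_m-4\delta$, they are all less than $m$.
- **(D2)** If the selectors play $m$ and $m'$, the signal is $f(m)\pm\delta^{-1}\sum_j(z-\theta_j)$, where $\min(m,m')<j\le\max(m,m')$. In particular, a decoder set to $m$ has signal exactly $f(m)$, whatever its input.

### 3.3 Counters

Fix integers $L,c\ge1$ and an even integer $K\ge2$. Put

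$$b=6c,\qquad D=240c^2,\qquad M=KD/b,\qquad \Lambda=20LKD,$$

$$\varepsilon=8^{-D}\Lambda^{-4L-1},\qquad \eta=\Lambda^{-2L},\qquad \lambda_i=\varepsilon^{3i}.$$

There are $L$ two-state units, called **counters**, with outputs $Z_1,\dots,Z_L$. An action of counter $i$ is a pair $(r,\sigma)$ of a **rank** $r\in\{0,\dots,KD\}$ and a **sign** $\sigma=\pm1$. Write $r=pD+j$ with $0\le j<D$. We call $p$ the **position** and $j$ the **index**. The position is the digit held by the counter, and the index is its clock.

The action $(r,\sigma)$ has payoff

$$d_i\,v_r+\sigma h_i,\qquad\text{where } v_r=p+\lambda_i j.$$

Its mass is $\mu_r$, where $\mu_0=1$ and

$$\mu_r=\begin{cases}\lambda_i\,\mu_{r-1}/8,&\text{if } D\text{ divides }r,\\ \mu_{r-1}/8,&\text{otherwise.}\end{cases}$$

We suppress the dependence of $v_r$ and $\mu_r$ on $i$. The quantities $d_i$ and $h_i$ are defined as follows.

- **Direction.** We set $d_L=1$. For $i<L$, $d_i$ is the signal of a decoder that reads $Z_{i+1}$. It has thresholds $\frac12,\frac32,\dots,K-\frac12$ and $\delta=1/16$. Its labels are $+1$ on odd actions and $-1$ on even actions.
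- **Beat.** For $i<L$, $g_i$ is the signal of a decoder that reads $Z_i$. It has thresholds $(v_{mb-1}+v_{mb})/2$ for $1\le m\le M$, and $\delta=\lambda_i/16$. Its labels are $f(0)=f(M)=0$, and $f(m)=(-1)^m$ otherwise.
- **Relay.** We set $h_1=0$ and $h_{i+1}=\varepsilon h_i+\varepsilon^2\lambda_i g_i$. We call $h_i$ **loud** if $|h_i|\ge\lambda_i/\varepsilon$.

We refer to each decoder by the name of its signal.

To apply Lemma 1, give counter $i$ the weight $\Lambda^{2(L-i)}$, and give every selector that reads $Z_i$ the weight $\Lambda^{2(L-i)+1}$. By induction, $h_i$ is a linear form in the outputs whose coefficients have absolute sum at most $\varepsilon$. So $\sum_{u'}|\beta_{a,u'}|w(u')/w(u)$ is at most $32K/\Lambda+\varepsilon\Lambda^{2L-1}$ for a counter, and at most $KD/\Lambda$ for a selector. Both bounds are at most $1/(20L)$, and $N\le5L$. The constant terms are at most $K$ for a counter and $K^2D$ for a selector, so we may take $C=K$.

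Let $\mathcal M(L,K,c)$ be the resulting MDP. It has $6L-3$ states and at most $2KD+2$ actions per state. All of its numbers have bit length polynomial in $L$, $K$ and $c$.

The masses were chosen for the following estimate. Fix a counter, and write $\lambda=\lambda_i$ and $e_r=v_r-v_{r-1}\in[\lambda,1]$. For $r'>r$,

$$\mu_{r'}(v_{r'}-v_r)\le (r'-r)\,8^{-(r'-r-1)}\mu_{r+1}e_{r+1},\qquad \mu_{r+1}e_{r+1}\le\frac{\lambda\mu_r}{8}.\tag{2}$$

The second inequality is immediate. For the first, expand $v_{r'}-v_r$ into its $r'-r$ increments. If an increment after the first exceeds $\lambda$, it occurs at a multiple of $D$, and there the mass acquires an extra factor $\lambda\le e_{r+1}$. So each increment contributes at most $8^{-(r'-r-1)}\mu_{r+1}e_{r+1}$.

Under a given policy, the **lower rank** and **upper rank** of a counter are the smaller and larger of the two ranks that it plays.

**Lemma 2.** *Consider any policy. Let $r$ be the lower rank of counter $i$, and let $p$ be the position of $r$.*

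1. *$Z_i=d_i\bar v+\bar\sigma h_i$, where $v_r\le\bar v\le v_r+\lambda_i/8$ and $|\bar\sigma|\le1$.*
2. *$|h_i|+\lambda_iD\le\eta$ and $|Z_i-d_ip|\le\eta$.*
3. *$d_i\ne0$.*

*Proof.* Let $\bar v$ and $\bar\sigma$ be the mass-weighted averages over the two actions played. The first claim follows from Lemma 1 and (2).

By Lemma 1, all outputs are at most $2K\Lambda^{2L-1}$ in absolute value. Hence $|d_i|\le\Lambda^{2L}$ and $|h_i|\le\varepsilon\Lambda^{2L}$. Both quantities in the second claim are therefore at most $\varepsilon\Lambda^{2L}(D+1)\le\eta$.

For the third claim, let $\xi_i$ be the distance from $d_i$ to the nearest odd integer, so that $\xi_L=0$. By (D2), the signal of a direction decoder is an affine function of its input that has slope at most $16K$ in absolute value and maps integers to odd integers. The input $Z_{i+1}$ is within $K\xi_{i+1}+\eta$ of an integer. Thus $\xi_i\le16K(K\xi_{i+1}+\eta)$, and so $\xi_i\le(32K^2)^{L}\eta<1$. ∎

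Together with (D1), this determines what the two decoders reading $Z_i$ prefer. We keep the notation of Lemma 2.

- **(D3)** If $d_i=1$ or $p=0$, the only greedy action of the selectors of $d_{i-1}$ is $p$.
- **(D4)** Suppose $h_i=0$. If $d_i=1$, or if both ranks are $0$, the only greedy action of the selectors of $g_i$ is $\lfloor r/b\rfloor$.

**Lemma 3.** *Consider any policy, and let $r$ be the lower rank of counter $i$. The greedy actions of this counter have the following properties.*

1. *Their rank is at most $r+1$. If $h_i\ne0$, their sign is the sign of $h_i$.*
2. *If $d_i<0$, their rank is $0$.*
3. *If $d_i=1$, $h_i=0$ and $r<KD$, their rank is exactly $r+1$.*
4. *Suppose that $d_i=1$, both states are at position $p$, $h_i$ is loud, and some state plays the sign opposite to $h_i$. Then their rank is $pD$.*

*Proof.* The claim about signs is clear. If $d_i<0$, the better action of rank $0$ has both a larger payoff and a larger mass than any action of positive rank, and its payoff is at least $Z_i$. This proves claim 2.

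By Lemma 2 we may now assume $d_i>0$. Put $z=(Z_i-|h_i|)/d_i$, so that $z\le v_r+\lambda/8$. The best score of rank $r'$ is $d_iS(r')$, where

$$S(r')=\mu_{r'}(v_{r'}-z).$$

For $r'\ge r+2$, the difference $S(r+1)-S(r')$ is decreasing in $z$. At $z=v_r+\lambda/8$ it is at least $(\frac78-\frac14)\mu_{r+1}e_{r+1}>0$, by (2). This proves claim 1.

In claim 3 we have $v_r\le z<v_{r+1}$. So $S(r+1)>0$, while $S(r')\le0$ for $r'\le r$.

In claim 4, each state carries at least a fraction $8^{-D}$ of the total mass. Therefore

$$p-2\eta\le z\le p+\lambda D-2\cdot8^{-D}|h_i|\le p-\lambda.$$

Ranks below $pD$ have negative score. For $r'>pD$, (2) gives

$$S(r')=\mu_{r'}(p-z)+\mu_{r'}(v_{r'}-p)\le\frac{\mu_{pD}}8(p-z)+\frac{\mu_{pD}}8\lambda<S(pD).\qquad∎$$

## 4 The Lower Bound for Fair Orders

Throughout this section we fix a $c$-fair greedy run on $\mathcal M(L,K,c)$ that reaches an optimal policy.

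### 4.1 The Motion of One Counter

**Lemma 4.** *The following hold for each counter $i$.*

1. *Its upper rank grows by at most $1$ in a step, and by at most $2c$ during a round.*
2. *If both positions are at least $p$ before a step, and $d_i=1$ in the reference policy, then both are at least $p$ after the step.*
3. *Suppose that $d_i=1$, $h_i=0$ and the lower rank is below $KD$ throughout an interval. In this interval the lower rank never decreases, and it increases in every round. From the end of the first round on, the two ranks differ by at most $1$, and the lower rank grows by at most $1$ per step.*

*Proof.* Let $r$ be the lower rank before a step. By Lemma 3(1), a PI step assigns ranks of at most $r+1$. If a GPI step assigns rank $r'$ while the other state has rank $r''$, then $r'\le\min(r',r'')+1$, so $r'\le r''+1$. Together with (F1), this proves claim 1.

The two scores played sum to zero, so a greedy action has nonnegative score. Its payoff in the reference policy is thus at least $Z_i$. In a PI step, $Z_i$ is an average of the payoffs of the two old actions. In a GPI step, it is an average of the payoffs of the new action and the unchanged action. In both cases the new payoff is at least that of an old action, hence at least $p-\eta$. Actions at lower positions pay at most $p-1+\eta$. This proves claim 2.

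For claim 3, Lemma 3(3) shows that a PI step assigns rank exactly $r+1$, and a GPI step assigns the rank of the other state plus $1$. So the lower rank never decreases. If it stayed equal to $r$ for a whole round, both states would end the round at rank $r+1$ by (F2), which is absurd.

If the ranks differed by at least $2$ throughout the first round, there would be no GPI switch in the counter, and the higher state would never be served. So the difference is at most $1$ at some time in that round. From then on, both kinds of step keep it at most $1$ and raise the lower rank by at most $1$. ∎

The next lemma says that a loud change of sign rewinds the clock, however the updates are interleaved.

**Lemma 5.** *Suppose that throughout an interval $d_i=1$, both states of counter $i$ are at position $p$, and $h_i$ is loud. Suppose that the interval begins with a round in which $h_i$ has one sign and ends with a round in which it has the other. Then at some time in the interval both indices are at most $1$.*

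*Proof.* By symmetry, let $h_i$ be first positive and then negative. By (F2), both states play the sign $+$ after the first round and the sign $-$ after the last. Let $t$ be the last time at which both play $+$. Let $t'>t$ be the first later time at which both play $-$.

Each of $\pi_t,\dots,\pi_{t'-1}$ has a state of the counter playing $+$. If an action of sign $-$ is greedy for one of these policies, then $h_i<0$ there, and the action has rank $pD$ by Lemma 3(4). Hence every action of sign $-$ played at a time in $[t,t')$ has rank $pD$.

If step $t'$ is a PI step, the actions it assigns have rank $pD$ for the same reason. If it is a GPI step, the unchanged state plays $(pD,-)$, so the new rank is at most $pD+1$. ∎

### 4.2 Counting

Counter $j$ is **idle** if both of its ranks are $0$ and every decoder that reads $Z_j$ is set to $0$.

**Definition 4.1 (Ready Policy).** Let $1\le i\le L$ and $0\le p<K$. A policy is **$(i,p)$-ready** if the following hold.

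- **(R1)** For every $l>i$, both states of counter $l$ are at the same odd position $p_l$, with indices at most $D/4$.
- **(R2)** Both states of counter $i$ are at position $p$, with indices at most $D/4$.
- **(R3)** For $i<l<L$, the decoder $d_l$ is set to $p_{l+1}$. If $p>0$ and $i<L$, this also holds for $l=i$.
- **(R4)** If $p$ is odd and $i>1$, then both ranks of counter $i-1$ are $KD$, and $d_{i-1}$ is set to $p$.
- **(R5)** Every counter $j\le i-3$ is idle.

From a ready policy, counter $i$ advances by one position before any higher counter can.

**Lemma 6.** *If the run is at an $(i,p)$-ready policy, then it later reaches a policy with the following properties.*

1. *Both states of counter $i$ are at position $p+1$, with indices at most $1$.*
2. *(R1) holds with the same positions $p_l$, and $d_l$ is set to $p_{l+1}$ for $i\le l<L$.*
3. *Every counter $j\le i-2$ is idle. If $p$ is even and $i>1$, so is counter $i-1$.*

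*Proof.* Let $T$ be the first later time at which the lower rank of counter $i$ is at least $(p+1)D$, or some counter $l>i$ has a rank above $p_lD+D/2$.

Such a time exists. At an optimal policy, the two scores played in counter $L$ are maximal and sum to zero. So no action pays more than $Z_L$, and both played actions pay exactly $Z_L$. Both ranks are then $KD$.

Since $20c+36c^2\le D/4$, Lemma 4(1) shows that

$$\text{the steps up to time } T \text{ cannot be covered by } 10+3b \text{ rounds.}\tag{3}$$

*Step 1: the higher counters stay in place.* We claim that up to time $T$, each counter $l>i$ stays at position $p_l$, and its direction decoder stays set to $p_{l+1}$ if $l<L$. In particular $d_l=1$. This follows by induction on time. The decoders do not move, by (D3) and (F3). The positions do not fall, by Lemma 4(2). They do not rise, by the choice of $T$ and Lemma 4(1).

In the same way, if $i<L$, the decoder $d_i$ is set to $p_{i+1}$ after one round, and from the start if $p>0$. Hence the lower rank of counter $i$ has position $p$ at all times before $T$, and (D3) applies to it at all these times.

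Now let $i<l<L$. By (D1) and (F2), after one round every threshold between the actions of the two selectors of $g_l$ lies in $[p_l,\,p_l+\lambda_lD]$. Such a threshold is within $|h_l|+\lambda_lD$ of $Z_l$. If $h_l$ is loud, (D2) gives

$$\lambda_l|g_l|\le\lambda_l+16M(|h_l|+\lambda_lD)\le33M|h_l|\le\frac{|h_l|}{2\varepsilon}.$$

Then $h_{l+1}$ has the sign of $h_l$, and $|h_{l+1}|\ge\varepsilon|h_l|/2\ge\lambda_l/2\ge\lambda_{l+1}/\varepsilon$. So, from the end of the first round until $T$,

$$\text{if } h_{i+1}\text{ is loud, then all } h_l \text{ with } l>i \text{ are loud and have the same sign.}\tag{4}$$

*Step 2: the lower counters fall silent.* Consider the first nine consecutive rounds. Each condition below is established by (F2) and then persists through time $T$ by (F3). Statements about counters or decoders with subscript below $1$ are to be omitted.

After round 1, $d_{i-1}$ is set to $p$. If $p$ is even, then $d_{i-1}=-1$, and both ranks of counter $i-1$ are $0$ after round 2, by Lemma 3(2). If $p$ is odd, then $d_{i-1}=1$ from the start by (R4), and both ranks remain $KD$.

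In both cases (D3) sets $d_{i-2}$ to an even action in round 3. Round 4 then brings both ranks of counter $i-2$ to $0$. Round 5 sets $d_{i-3}$ to $0$, and round 6 brings both ranks of counter $i-3$ to $0$.

Counter $i-3$ started idle, so its ranks never exceed $12c<D$ in these six rounds. It therefore stays at position $0$, and $d_{i-4}$ stays set to $0$ by (D3). By induction on time, using Lemma 3(2), (D3) and (D4), all counters $j\le i-4$ stay idle. In particular, $h_{i-3}=0$ throughout.

By (D4), round 7 sets $g_{i-3}$ to $0$, so that $h_{i-2}=0$. Round 8 sets $g_{i-2}$ to $0$, so that $h_{i-1}=0$. Round 9 sets $g_{i-1}$ to $0$ if $p$ is even and to $M$ if $p$ is odd. Both labels are zero. From then on $h_i=0$, and property 3 holds.

*Step 3: counter $i$ rewinds the higher counters.* Lemma 4(3) applies to counter $i$ from the end of round 9 until time $T-1$. Let $t_0$ be the end of round 10. Let $t_1<\dots<t_q$ be the times in $(t_0,T)$ at which the lower rank of counter $i$ reaches a new multiple of $b$. Each gap in the sequence $t_0,t_1,\dots,t_q,T$ is covered by $b$ rounds, because the lower rank increases in every round. By (3), $q\ge3$.

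If $i=L$, there is nothing to rewind, so assume $i<L$. Let the lower rank be $mb$ at time $t_{q-2}$. Then $1\le m$ and $m+1<M$.

The two ranks differ by at most $1$, and $1+4c<b$. So the two rounds following $t_{q-2}$ end before $t_{q-1}$. By (D4), the first of them sets $g_i$ to $m$, and $g_i=(-1)^m$ throughout the second. Likewise, the two rounds following $t_{q-1}$ end before $t_q$, and $g_i=(-1)^{m+1}$ throughout the second of them.

Let $I$ be the interval from the start of the second of these four rounds to the end of the fourth. During $I$, the selectors of $g_i$ play only $m$ and $m+1$, and their input is at least $4\delta$ away from every threshold. By (D2), $|g_i|=1$ when they agree and $|g_i|\ge3$ when they disagree. Thus

$$|h_{i+1}|=\varepsilon^2\lambda_i|g_i|\ge\lambda_{i+1}/\varepsilon$$

throughout $I$. By (4), Lemma 5 applies on $I$ to every counter $l>i$. Each of them has both indices at most $1$ at some time in $I$.

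*Step 4: conclusion.* The steps from $t_{q-2}$ to $T$ are covered by $3b$ rounds. So at time $T$ every counter $l>i$ has indices at most $1+36c^2\le D/4$. Together with Step 1, this gives property 2.

It also shows that no higher counter caused the stop at $T$. So the lower rank of counter $i$ is at least $(p+1)D$ at time $T$. Its upper rank was at most $(p+1)D$ one step earlier, so Lemma 4(1) gives property 1. ∎

**Theorem 1.** *Let $n\ge6$, $c\ge1$ and $k\ge1000c^2$ be integers. There is a discounted MDP with $n$ states and $k$ actions, constructible in time polynomial in $n$ and $k$, and a policy $\pi_0$, such that every $c$-fair greedy run from $\pi_0$ changes its policy at least*

$$\left\lfloor \frac{k}{1000c^2}\right\rfloor^{\lfloor n/6\rfloor}$$

*times before it reaches an optimal policy.*

*Proof.* Let $L=\lfloor n/6\rfloor$, $J=\lfloor k/(1000c^2)\rfloor$ and $K=2J$. The MDP $\mathcal M(L,K,c)$ has at most $n$ states and at most $960Jc^2+2\le k$ actions per state. Pad it with absorbing states and with copies of existing actions. The analysis is unchanged if we identify each copy with its original.

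Let $\pi_0$ make every counter idle. This policy is $(L,0)$-ready. Comparing Lemma 6 with Definition 4.1, we see that an $(i,p)$-ready policy is followed by

- an $(i-1,0)$-ready policy with $p_i=p+1$, if $p$ is even and $i>1$;
- an $(i+1,p_{i+1})$-ready policy, if $p=K-1$ and $i<L$;
- an $(i,p+1)$-ready policy in every other case, except $(i,p)=(L,K-1)$.

The positions of the counters above $i$ are unchanged in each case. So whenever a counter $i>1$ enters an odd position, counter $i-1$ goes through all of its positions before counter $i$ advances again.

Let $A_i$ be the number of applications of Lemma 6 needed to take counter $i$ from an $(i,0)$-ready policy to position $K$. There are $J$ odd positions, so

$$A_1=K,\qquad A_i=K+JA_{i-1}.$$

Hence $A_L\ge J^L$. Every application changes the policy. It also starts from a policy that is not optimal, since counter $L$ is below position $K$. ∎

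A run whose steps strictly improve the policy has fewer than $k^n$ steps. So for fixed $c$ and all large $k$, every such $c$-fair greedy method has worst-case complexity $k^{\Theta(n)}$. Taking $c=3$ gives the statement about sweeps.

**Corollary 1.** *For every $n\ge6$ there is an MDP with $n$ states and $18000$ actions, and an initial policy, from which GPI needs at least $2^{\lfloor n/6\rfloor}/n$ sweeps for every choice of the order of the states in each sweep.*

In this family $\log\frac1{1-\gamma}=O(n^2\log n)$. Thus no choice of sweep orders gives a bound polynomial in $n$, $k$ and the logarithm of the horizon.

### 4.3 Asynchronous and Randomized Orders

If every state is visited in every $B$ consecutive steps, the run is $B$-fair and Theorem 1 applies directly. Random orders are fair with high probability. We treat asynchronous GPI with independent uniformly random states. We also treat the randomized PI of Mansour and Singh [14] with greedy actions, in which each improvable state is updated independently with probability $1/2$.

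**Corollary 2.** *Let $n\ge6$ and $c=\lceil n\log_2k\rceil$, and assume $k\ge1000c^2$. On the MDP of Theorem 1, each of these two methods takes at least $\lfloor k/(1000c^2)\rfloor^{\lfloor n/6\rfloor}$ steps with probability at least $1-2^{-n}$. For $k\ge n^3$ and large $n$, this is $k^{\Omega(n)}$.*

*Proof.* Let $T\le k^{n/6}$ be the stated bound. A run that finishes earlier must violate $c$-fairness within its first $T$ steps.

For asynchronous GPI, a violation requires a step $t\le T$ and another state $s'$ such that the state drawn in step $t$ is drawn $c-1$ more times before $s'$ is drawn. For given $t$ and $s'$, this has probability at most $2^{1-c}$.

For randomized PI, some state $s'$ must be improvable and not selected in $c$ consecutive steps starting at some $t\le T$. For given $t$ and $s'$, this has probability at most $2^{-c}$.

In both cases the union bound gives $nT2^{1-c}\le2nk^{-5n/6}\le2^{-n}$. ∎

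## 5 Conclusions and Future Work

We showed that greedy actions and fair orders together force exponential running time. The same MDP is hard for GPI, for Howard's PI, for their Gauss–Seidel and reshuffled versions, and for every mixture of them with the same fairness parameter.

The obstruction is not a lack of short improving paths. If $\pi$ is not optimal, applying (1) with an optimal policy $\pi^*$ shows that $\pi^*(s)$ is a strict improvement at some state $s$. So $n$ improving moves along line segments of the value function polytope always suffice. Such moves may have to stop short of the endpoints that GPI selects. With two actions, every improving move is greedy and this short run is $2$-fair. Some lower limit on $k$ in Theorem 1 is therefore necessary, although we have not optimized the constants.

Theorem 1 does not cover methods that leave improvable states untouched for a long time, such as the subexponential rules of Kalai [12] and Ludwig [13]. It shows that, for large fixed $k$, a greedy method must neglect states in this way in order to be subexponential. It would be interesting to find the smallest number of actions for which all sweep orders are exponential, to determine the right constant in the exponent, and to decide whether the result extends to deterministic transitions.
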